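# Generalized Monotone Operators, Thin Closed Sets and the Dini Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a closed set thin if, roughly speaking, almost every segment meets it in a countable set. We prove that a hemicontinuous operator on an open convex subset of a Banach space, locally pseudomonotone outside a thin set, is pseudomonotone, provided that it has no zeros on that set and that its direction is Dini continuous along it. For the class of thin sets the Dini condition is sharp. For every concave non-Dini modulus we construct a planar operator without zeros, whose direction has this modulus locally, which is not even quasimonotone, although it is locally pseudomonotone outside a closed set meeting almost every line in exactly one point. A variant of the construction gives a gradient. As an application we treat locally quasiconvex functions whose derivative is Dini continuous at the points of the thin set and is allowed to vanish there.

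**Keywords:** Pseudomonotone operator, quasiconvex function, removable set, Dini condition, Kakeya-type set

**Mathematics Subject Classification:** 47H05, 26B25, 28A75

## 1. Introduction

We study when a generalized monotonicity property, known only locally and only outside a small closed set, must hold globally. The answer depends on the modulus of continuity of the direction of the operator. We find the exact threshold for the closed sets that meet almost every line in a countable set.

Throughout, $X$ is a real Banach space of dimension at least two, $D\subseteq X$ is nonempty, open and convex, and $C\subseteq D$ is closed relative to $D$ and has empty interior. An operator $A:D\to X^*$ is

- *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$;
- *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
- *strictly pseudomonotone* if $x\ne y$ and $\langle Ax,y-x\rangle\ge0$ imply $\langle Ay,y-x\rangle>0$;
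- *strictly quasimonotone* if it is quasimonotone and for all $x\neq y$ there is $z\in(x,y)$ with $\langle Az,y-x\rangle\ne0$.

A property holds *locally* on an open set if it holds on a convex neighborhood of each of its points. The operator is *hemicontinuous* if its restrictions to lines are weak\* continuous. Where $Ax\neq0$, we call $\hat Ax=Ax/\|Ax\|$ the *direction* of $A$.

For Minty–Browder monotone operators, finite exceptional sets were treated in [8]. In [6] it was shown that a continuous operator which is locally monotone on $D\setminus C$ is monotone whenever

$$[x,y]\cap C\ \text{ is countable for all }x,y\in D\setminus C. \tag{L}$$

This was extended to sets of first category in [7]. Related questions for convex functions are studied in [5, 14, 15]. László [9] obtained analogues for pseudomonotone, strictly pseudomonotone and strictly quasimonotone operators under (L) and the transversality condition

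$$\langle Az,y-x\rangle\ne0\quad\text{for all distinct }x,y\in D\text{ and all }z\in[x,y]\cap C. \tag{T}$$

A condition of the same kind is used in [10]. László asked whether (T) is essential, and whether it suffices to impose it for $x,y\in D\setminus C$.

**Remark 1.1.** In dimension at least two, (T) forces $C=\emptyset$: given $z\in C$, take $x=z$ and $y-x\in\ker Az$. For the same reason the weaker version of (T) excludes the spheres that serve as the first examples in [9]. The natural counterpart of the one-dimensional hypothesis in [9] is simply that $Az\ne0$ on $C$. Lines may then be tangent to $\ker Az$ at points $z\in C$, and such tangencies have to be controlled.

We work with a weaker condition than (L).

**Definition 1.2.** The set $C$ is *thin* if every finite subset of $X$ lies in a finite-dimensional subspace $Y$ such that $[x,y]\cap C$ is countable for Lebesgue almost all pairs of points $x,y\in Y\cap(D\setminus C)$.

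Every set satisfying (L) is thin. In $\mathbb R^n$, thin means that almost every line meets $C$ in a countable set (see Lemma 3.1).

**Definition 1.3.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. It is a *Dini modulus* if $\int_0^1\omega(r)r^{-1}\,dr<\infty$. A map $g$ is *Dini continuous at* $z$ if there is a Dini modulus $\omega_z$ such that $\|g(p)-g(z)\|\le\omega_z(\|p-z\|)$ for all $p$ near $z$ in the domain of $g$.

Our main results are Theorems 3.3 and 4.1. The first says that a hemicontinuous operator which is locally pseudomonotone outside a thin set $C$ is pseudomonotone, if it has no zeros on $C$ and $\hat A|_C$ is Dini continuous at every point. The second says that no non-Dini modulus is sufficient, even for planar operators without zeros and even when almost every line meets $C$ exactly once. This contrasts with the monotone case, where continuity is enough. The sharpness concerns thin sets. We do not claim that our examples satisfy (L), and we leave open whether the Dini condition can be dropped for pseudomonotone operators under (L).

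The positive result uses the potential-theoretic method behind Marstrand's projection and slicing theorems [11, 12]. The same integral was shown by Peres and Solomyak [13] to be the sharp condition, for regular gauge functions, in the projection theorem. Our example uses the classical Venetian blind idea of Besicovitch (see [3]). A set with small projections is not enough for our purpose, since the set must also carry the curvature of a family of convex curves filling the plane, with a prescribed modulus for their slopes. We obtain such a family as the Legendre transform of an explicit series.

Section 2 contains two facts about compact sets in the plane. In Section 3 we prove the local-to-global theorem in Banach spaces and answer László's question. Section 4 is devoted to the counterexamples. Section 5 gives applications to generalized convex functions, including functions with critical points on $C$.

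## 2. Compact plane sets with countable sections

In this section we show that a compact set which meets almost every line in a countable set has few tangent lines with respect to any Dini continuous field of directions. We identify the line $y=mx+\beta$ with the point $(m,\beta)\in\mathbb R^2$, and we measure sets of lines accordingly.

The first lemma is an endpoint form of Marstrand's slicing argument. We include the proof for completeness.

**Lemma 2.1.** *Let $\mu$ be a nonzero finite Borel measure on a compact set $K\subseteq\mathbb R^2$ such that*
$$\int_0^1\mu(B(z,r))\,r^{-2}\,dr<\infty\quad\text{for every }z\in K.$$
*Then the lines meeting $K$ in an uncountable set do not form a null set.*

**Proof.** The potential $\int|p-z|^{-1}d\mu(p)$ is finite on $K$. Restricting $\mu$ to a set of positive measure on which the potential is bounded, we may assume that
$$I(\mu)=\iint|p-z|^{-1}d\mu(p)\,d\mu(z)<\infty .$$
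Let $\pi_\vartheta$ be the orthogonal projection onto the line of angle $\vartheta$. By [12, Theorem 9.7], if $\nu$ is compactly supported and $I(\nu)<\infty$, then $\pi_\vartheta\nu$ is absolutely continuous for almost every $\vartheta$, and the densities satisfy $\int_0^\pi\|\pi_\vartheta\nu\|_2^2\,d\vartheta\le c_0I(\nu)$ with an absolute constant $c_0$.

Let $\mathcal Q_k$ be the partition into half-open dyadic squares of side $2^{-k}$. Put $e_k(\vartheta)=\sum_{Q\in\mathcal Q_k}\|\pi_\vartheta(\mu|_Q)\|_2^2$. By dominated convergence,
$$\int_0^\pi e_k\le c_0\sum_{Q\in\mathcal Q_k}I(\mu|_Q)\longrightarrow0 .$$
For almost every $\vartheta$, disintegrate $\mu=\int\mu_{\vartheta,b}\,g_\vartheta(b)\,db$, where $g_\vartheta$ is the density of $\pi_\vartheta\mu$ and $\mu_{\vartheta,b}$ is a probability measure on $K\cap\pi_\vartheta^{-1}(b)$. Then
$$e_k(\vartheta)=\int g_\vartheta(b)^2\sum_{Q\in\mathcal Q_k}\mu_{\vartheta,b}(Q)^2\,db .$$
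This is nonincreasing in $k$, so it tends to $0$ for almost every $\vartheta$. An atom of mass $a$ keeps the inner sum at least $a^2$ for every $k$. Hence, for almost every $\vartheta$ and almost every $b$ with $g_\vartheta(b)>0$, the measure $\mu_{\vartheta,b}$ has no atoms, and $K\cap\pi_\vartheta^{-1}(b)$ is uncountable. $\square$

For a real function $s$ on a plane set, put $\Psi_s(x,y)=(s(x,y),\,y-x\,s(x,y))$. This is the line through $(x,y)$ with slope $s(x,y)$. Suppose that $E$ has diameter at most $r$, that $|s|\le M$ on $E$, and that $s$ oscillates on $E$ by at most $\eta$. Then
$$|\Psi_s(E)|\le2(1+M)\,r\eta, \tag{2.1}$$
where $|\cdot|$ is outer Lebesgue measure. Indeed, if $(x_0,y_0)\in E$, the area-preserving map $(m,\beta)\mapsto(m,\beta+mx_0)$ sends $\Psi_s(E)$ into a rectangle with sides $\eta$ and $2(1+M)r$.

**Theorem 2.2.** *Let $K\subseteq\mathbb R^2$ be a compact set that meets almost every line in a countable set.*

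(i) *If $s:K\to\mathbb R$ is Dini continuous at every point, then $|\Psi_s(K)|=0$.*

(ii) *Let $g$ be of class $C^1$ on a neighborhood of $K$. If $\nabla g$ vanishes and is Dini continuous at every point of $K$, then $|g(K)|=0$.*

**Proof.** Let $\Psi=\Psi_s$ in (i) and $\Psi=g$ in (ii). By (2.1), respectively by the mean value theorem, for each $z\in K$ there is a Dini modulus $\omega_z$ such that $|\Psi(K\cap B(z,r))|\le r\omega_z(r)$ for small $r$.

Suppose that $|\Psi(K)|>0$. Choosing the lexicographically smallest point of each fiber gives a Borel right inverse of $\Psi|_K$. Let $\mu$ be the image under this map of Lebesgue measure on $\Psi(K)$. Then $\mu(B(z,r))\le r\omega_z(r)$ for small $r$, and Lemma 2.1 gives a contradiction. $\square$

## 3. Generalized monotone operators on the complement of a thin set

We now pass to Banach spaces. The first lemma supplies planes in which Theorem 2.2 can be used.

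**Lemma 3.1.** *Let $C$ be thin, let $T\subseteq D$ be the convex hull of a finite set, and let $S\subseteq X$ be finite. There are a subspace $Y\supseteq T\cup S$ with $2\le\dim Y<\infty$ and a convex set $W$, open in $Y$, with $T\subseteq W\subseteq D$, such that:*

(i) *$[a,b]\cap C$ is countable for almost all $(a,b)\in W^2$;*

(ii) *almost every $(a,b,c)\in W^3$ spans an affine plane almost every line of which meets $C\cap W$ in a countable set.*

**Proof.** Let $z\in T$. The small vectors $e$ with $z+e\notin C$ form a dense open subset of a ball about $0$, and so do those with $z-e\notin C$. Hence there are $e_z$ and $r_z>0$ with $B(z\pm e_z,r_z)\subseteq D\setminus C$. Finitely many of the balls $B(z,r_z/2)$ cover $T$. Take $Y$ as in Definition 1.2, of dimension at least two, containing $T$, $S$ and the corresponding vectors $e_z$.

Fix one of these points $z$. By Fubini's theorem, for almost every $\lambda\in(0,1)$ we have $(1-\lambda)x+\lambda y\notin C$ for almost all $x\in Y\cap B(z-e_z,r_z)$ and $y\in Y\cap B(z+e_z,r_z)$. Thus $C$ is null in $Y\cap B(z+(2\lambda-1)e_z,r_z)$. Taking $\lambda$ near $1/2$ shows that $C$ is null in $Y\cap B(z,r_z/2)$. So $T$ has a convex open neighborhood $W$ in $Y\cap D$ in which $C$ is null, and (i) follows.

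Fix two distinct triples of barycentric coordinates. The map sending $(a,b,c)$ to the two points with these coordinates is a linear surjection $Y^3\to Y^2$, so it pulls null sets back to null sets. By Fubini's theorem, for almost every $(a,b,c)$, almost all pairs of points of $W$ in the plane through $a,b,c$ satisfy the conclusion of (i). On almost every line of this plane, the same is then true of almost all pairs. This proves (ii). $\square$

Call $(a,b)\in D^2$ a *violating pair* if
$$\langle Aa,b-a\rangle>0>\langle Ab,b-a\rangle .$$
Thus $A$ is quasimonotone exactly when there is no violating pair.

**Lemma 3.2.** *Let $A:D\to X^*$ be hemicontinuous.*

(i) *If $(a,b)$ is violating and $w,w'\in X$, then $(a+\alpha w,b+\beta w')$ is violating for all small $|\alpha|,|\beta|$.*

(ii) *Let $A$ be locally pseudomonotone, or locally strictly quasimonotone, on $D\setminus C$. If $(a,b)$ is violating, then $\langle Az,b-a\rangle=0$ for some $z\in[a,b]\cap C$.*

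(iii) *If $A$ is quasimonotone, $Az\ne0$ and $\langle Az,y-z\rangle\ge0$, then $\langle Ay,y-z\rangle\ge0$.*

**Proof.** For (i), expand $\langle A(a+\alpha w),\,b-a+\beta w'-\alpha w\rangle$ and the analogous expression at $b+\beta w'$, and use hemicontinuity.

For (ii), consider the continuous function $\phi(t)=\langle A(a+t(b-a)),b-a\rangle$. Suppose that no such $z$ exists. Then $\phi$ has a constant strict sign near each parameter in $[0,1]$ that corresponds to a point of $C$. So $\phi$ is locally pseudomonotone, respectively locally strictly quasimonotone, on an open interval containing $[0,1]$. On an interval these local properties imply the global ones [9, Theorems 2.2 and 2.3]. This contradicts $\phi(0)>0>\phi(1)$.

For (iii), choose $w$ with $\langle Az,w\rangle>0$. If $\langle Ay,y-z\rangle<0$, then $(z,y+\beta w)$ is violating for small $\beta>0$. $\square$

The next theorem replaces (T) by a regularity condition that involves only the restriction of $A$ to $C$. The condition holds, in particular, for every locally Hölder continuous operator without zeros on $C$.

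**Theorem 3.3.** *Let $C$ be thin and let $A:D\to X^*$ be hemicontinuous. Assume that $Az\ne0$ for all $z\in C$ and that $\hat A|_C$ is Dini continuous at every point of $C$.*

(i) *If $A$ is locally pseudomonotone on $D\setminus C$, then $A$ is pseudomonotone on $D$.*

(ii) *If $A$ is locally strictly quasimonotone on $D\setminus C$, then $A$ is quasimonotone on $D$.*

**Proof.** *Step 1. In both cases $A$ is quasimonotone.* Suppose that $(a_0,b_0)$ is violating. The set $C\cap[a_0,b_0]$ is compact and $\hat A|_C$ is continuous. So there is a finite set $S\subseteq X$ such that $Az$ does not vanish identically on $S$ for any $z\in C$ in a neighborhood of $[a_0,b_0]$. Apply Lemma 3.1 to $T=[a_0,b_0]$ and $S$. After shrinking $W$, we have $Az|_Y\ne0$ for all $z\in C\cap W$.

By Lemma 3.2(i), the violating pairs in $W^2$ contain an initial segment of every ray in $Y^2$ issuing from $(a_0,b_0)$. Hence they do not form a null set. We can therefore fix a violating pair $(a,b)\in W^2$ such that $[a,b]\cap C$ is countable and Lemma 3.1(ii) applies to $(a,b,c)$ for almost every $c\in W$. Choose such a point $c$ outside countably many hyperplanes, so that $w=c-a$ satisfies $\langle Az,w\rangle\ne0$ for all $z\in[a,b]\cap C$.

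Identify the plane through $a,b,c$ with $\mathbb R^2$ by $(x,y)\mapsto a+x(b-a)+yw$. For small $\varepsilon>0$ the following hold:

- the rectangle $R=[0,1]\times[-\varepsilon,\varepsilon]$ lies in $W$;
- $\langle Az,w\rangle\ne0$ on the compact set $K=C\cap R$;
- $(a+\alpha w,b+\beta w)$ is violating whenever $|\alpha|,|\beta|\le\varepsilon$.

The function
$$s(z)=-\frac{\langle\hat Az,b-a\rangle}{\langle\hat Az,w\rangle},\qquad z\in K,$$
is Dini continuous at every point. By Lemma 3.2(ii), the line through $(0,\alpha)$ and $(1,\beta)$ contains a point $z\in K$ with $s(z)=\beta-\alpha$, whenever $|\alpha|,|\beta|\le\varepsilon$. So $\Psi_s(K)$ has interior points. This contradicts Theorem 2.2(i).

*Step 2. In case (i), $A$ is pseudomonotone.* Suppose that $\langle Ax,y-x\rangle\ge0>\langle Ay,y-x\rangle$. Let $z$ be the point of $[x,y]$ closest to $y$ at which $\langle Az,y-x\rangle=0$. Then $\langle Ap,y-x\rangle<0$ for all $p\in(z,y]$. If $z\notin C$, this contradicts local pseudomonotonicity at $z$. If $z\in C$, it contradicts Lemma 3.2(iii). $\square$

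For the strict properties there is exactly one further obstruction. Call a segment $[x,y]$ with $x\ne y$ *flat* if $\langle Az,y-x\rangle=0$ for all $z\in[x,y]$.

**Corollary 3.4.** *Let $C$ and $A$ satisfy the general assumptions of Theorem 3.3. Let $A$ be locally strictly quasimonotone, respectively locally strictly pseudomonotone, on $D\setminus C$. Then $A$ has the same property globally if and only if $C$ contains no flat segment.*

**Proof.** Either strict property excludes flat segments. This gives necessity, and it shows that every flat segment lies in $C$. Suppose that there is none. In the first case we conclude by Theorem 3.3(ii). In the second, $A$ is pseudomonotone by Theorem 3.3(i). If $x\ne y$ and $\langle Ax,y-x\rangle\ge0\ge\langle Ay,y-x\rangle$, then pseudomonotonicity, applied at both endpoints, makes $[x,y]$ flat. So $A$ is strictly pseudomonotone. $\square$

**Remark 3.5.** We can also answer László's question as it was posed. Assume (L), and assume (T) only for $x,y\in D\setminus C$. Every point of $D$ lies on a line that contains points of $D\setminus C$ arbitrarily close to it on both sides [9, Lemma 3.4 and the proof of Lemma 3.5]. Hence $A$ has no zeros on $C$. Moreover, by Lemma 3.2(i), a violating pair could be moved into $D\setminus C$, contrary to Lemma 3.2(ii). Together with Step 2 above, this shows that the theorem on pseudomonotone operators [9, Theorem 3.7] remains true, with no Dini assumption.

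The two strict versions [9, Theorems 3.6 and 3.8] become false. Take $D=(-1,1)\times(-\frac12,\frac12)$, $C=D\cap\{y=0\}$ and $A(x,y)=(xy^2,1)$. The weakened condition holds. The vector $e=(1,-xy^2)$ spans the kernel of $A(x,y)$, and $\langle A'(x,y)e,e\rangle=y^2(1-2x^2y)>0$ off $C$. So $A$ is strictly pseudomonotone on each side of $C$, but every segment in $C$ is flat.

## 4. The Dini condition cannot be weakened

In this section we prove the following theorem.

**Theorem 4.1.** *Let $\omega$ be a modulus with $\int_0^1\omega(r)r^{-1}dr=\infty$. There are a closed set $C\subseteq\mathbb R^2$ and a continuous operator $A:\mathbb R^2\to\mathbb R^2\setminus\{0\}$ such that:*

- *on each bounded set, $|\hat Az-\hat Az'|$ is at most a constant multiple of $\omega(|z-z'|)$;*
- *$A$ is locally pseudomonotone on $\mathbb R^2\setminus C$;*
- *$A$ is not quasimonotone.*

*In addition, either one of the following can be arranged.*

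(a) *Every line outside a family of measure zero and of first category meets $C$ in exactly one point.*

(b) *Almost every line meets $C$ in a locally finite set, $A$ is locally strictly pseudomonotone on $\mathbb R^2\setminus C$, and $\hat A=\nabla f/|\nabla f|$ for a $C^1$ function $f$ without critical points.*

The operator will be normal to a family of curves which are concave off $C$ but bend the opposite way on $C$. At the $n$-th scale, $C$ consists of short, nearly straight pieces whose direction is governed by a number $\theta_n$. The divergence of the Dini integral lets $\theta_n$ sweep the real line again and again in very small steps. A line that crosses the curves transversally at a point of $C$ is then almost parallel to one of the pieces during every late sweep. This confines it to a small set of lines.

We normalize $\omega(1)=1$ and put $d_n=2^{-n}$. The notation $P\lesssim Q$, or $P=O(Q)$, means $|P|\le MQ$. The constant $M$ may depend on $\omega$ and on the parameters $\kappa$ and $L$ introduced below, but not on the scale.

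### The parameters

Let $a_n$ be the largest integer power of $2$ not exceeding $\min\{\omega(d_n),1/(n+1)\}$. Then $a_0=1$ and, by concavity, $a_{n+1}\in\{a_n,a_n/2\}$. Also $\sum a_n=\infty$. Indeed, $\sum\omega(d_n)=\infty$, and if the minimum equals $1/(n+1)$ infinitely often, then the monotone sequence $(a_n)$ does not satisfy $na_n\to0$. In particular, $a_n=a_{n-1}$ for infinitely many $n$.

We shall choose $0=n_0<n_1<\cdots$ with $n_q\ge2^q$ and $a_{n_q}=a_{n_q-1}$ for $q\ge1$. On the $q$-th *block* $n_q\le n<n_{q+1}$ we set
$$b_n=2^{-q}a_n,\qquad N_n=5\cdot2^q,\qquad K_n\in\{0,\,(-1)^q4^{-q}a_n\}.$$
Write $k_n=|K_n|$ and $\theta_n=K_0+\dots+K_n$. Call $n$ *active* if $K_n\ne0$.

Choose any admissible $n_1$, and put $K_n=0$ on block $0$. Given $n_q$ with $q\geq1$, examine $n=n_q,n_q+1,\dots$ in turn, and make $n$ active exactly when
$$4^{-q}a_n\ge2^{-(n-l)/4}k_l\quad\text{for all }l<n .$$
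Stop as soon as $(-1)^q\theta_n\ge q$. Then choose an admissible $n_{q+1}>n$, and leave the remaining indices of the block inactive.

This procedure stops. Every examined index satisfies $4^{-q}a_n\le\sum_{l\le n}2^{-(n-l)/4}k_l$. If the procedure never stopped, we would get $\sum k_l=\infty$, and hence $(-1)^q\theta_n\to\infty$.

At the end of block $q$ we have $q\le(-1)^q\theta_n<q+1$. So $|\theta_n|\le q+1$ on that block, and the numbers $k_n$ in it add up to at most $2q+1$. Consequently,
$$b_0=1,\qquad b_{n+1}\in\{b_n,b_n/2\},\qquad(1+|\theta_n|)b_n\le2\omega(d_n), \tag{4.1}$$
$$k_n\le b_n,\qquad N_n\le5(n+1),\qquad(n+1)N_nb_n\le5,\qquad\sum k_n/N_n\le1 . \tag{4.2}$$

From now on, sums over $n$ or $l$ run over active indices only. For active $n$ put
$$c_n=N_nd_n,\qquad p_n=d_n/k_n,\qquad c=\sum c_n<\infty .$$
For such $n$ we have $k_l\le2^{(n-l)/4}k_n$ whenever $l\le n$. In particular $k_n\gtrsim2^{-n/4}$ and $p_n\lesssim2^{-3n/4}$. It follows that
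$$\sum_{l\le n}\frac1{p_l}\lesssim\frac1{p_n},\qquad\sum_{l\le n}\frac{k_l^2}{c_l}\lesssim\frac{k_n^2}{d_n},\qquad d_n\le p_n\lesssim k_n,\qquad p_n^2\lesssim d_n,\qquad N_n\lesssim\frac1{p_n}. \tag{4.3}$$

### The operator

For $j\ge0$, let $e_j$ be the first $n$ with $b_n=2^{-j}$. Write $v=\lfloor v\rfloor+\sum_{j\ge1}\varepsilon_j2^{-j}$ in binary, using terminating expansions when possible. Define
$$\varphi(v)=\lfloor v\rfloor+\sum_{j\ge1}\varepsilon_j2^{-e_j},\qquad H(v)=\int_0^v\varphi .$$
The integers $0=e_0<e_1<\cdots$ are distinct. Hence $\varphi$ is nondecreasing and continuous except at dyadic rationals, and $|\varphi(v)-v|\le1$. Moreover, for every $n\ge0$,
$$\varphi(v+b_n)-\varphi(v)\ge d_n,\qquad\operatorname*{osc}_{[ib_n,(i+1)b_n)}\varphi\le d_n\quad(i\in\mathbb Z). \tag{4.4}$$
To see this, let $b_n=2^{-j}$, so that $e_j\le n<e_{j+1}$. Adding $2^{-j}$ to $v$ increases $\varphi$ by $2^{-e_i}-2^{-e_{i+1}}-\dots-2^{-e_j}\ge2^{-e_j}$ for some $i\le j$. The digits after the $j$-th contribute at most $2^{-n}$. In particular, $H$ is strictly convex.

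Fix $\kappa$ with $0\le\kappa<1/(1+c)$. The choice $\kappa=0$ will give (a), and $\kappa>0$ will give (b). Put $\delta_n=\kappa c_n/4$. Let $\chi_n$ be the nondecreasing function that equals $i$ for $|\tau-i|<\frac12-\delta_n$, for each $i\in\mathbb Z$. If $\kappa>0$, we take $\chi_n$ continuous, and affine on the remaining intervals. If $\kappa=0$, it is the nearest integer function.

The function $\tau-\chi_n(\tau)$ is bounded by $\frac12$, and it is odd and $1$-periodic off the half-integers. So
$$P_n(\tau)=\int_0^\tau(r-\chi_n(r))\,dr$$
is $1$-periodic, and it equals $(\tau-i)^2/2$ for $|\tau-i|\le\frac12-\delta_n$. Define
$$\tau_n(v,t)=N_nv-\frac{K_nt}{d_n},\qquad h_n(v,t)=\frac{c_nv^2}{2}-\frac{d_n}{N_n}P_n(\tau_n(v,t)),$$
$$h(v,t)=H(v)-t+\sum_nh_n(v,t).$$
The one-sided derivatives of $h$ with respect to $v$ are
$$\partial_v^\pm h=\varphi(v\pm)+\sum_n\xi_n^\pm,\qquad\xi_n^\pm=K_nt+d_n\chi_n(\tau_n\pm),\qquad|\xi_n^\pm-c_nv|\le d_n/2 . \tag{4.5}$$
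Thus each $h_n(\cdot,t)$ is convex, $h(\cdot,t)$ is strictly convex, and $|\partial_v^\pm h-(1+c)v|\le2$. By (4.2), $h(v,t)+t$ is $\frac12$-Lipschitz in $t$.

Consider the Legendre transform
$$u(x,t)=\max_v\,(xv-h(v,t)).$$
The maximum is attained at a unique point $v=\sigma(x,t)$, characterized by $\partial_v^-h(v,t)\le x\le\partial_v^+h(v,t)$, and $u_x=\sigma$. The difference quotients of $u$ in $t$ lie in $[\frac12,\frac32]$.

Put $U(x,t)=u(x,t)-\kappa x^2/2$. The map $\Phi(x,t)=(x,U(x,t))$ is a locally bi-Lipschitz homeomorphism of the plane. Define $f$, $s$ and $A$ by
$$U(x,f(x,y))=y,\qquad s(x,y)=\sigma(x,f(x,y))-\kappa x,\qquad A=(-s,1).$$
So $s$ is the slope of the level curves $y=U(x,t)$ of $f$.

**Lemma 4.2.** *On each bounded set, $|s(z)-s(z')|$ is at most a constant multiple of $\omega(|z-z'|)$. The operator $A$ is not quasimonotone. If $\kappa>0$, then $f\in C^1$ and $\nabla f$ is a positive multiple of $A$ at every point.*

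**Proof.** Let $n\geq0$ and $|x-x'|,|t-t'|\le d_n$. Put $v=\sigma(x,t)$ and $v'=\sigma(x',t')$, and suppose that $\Delta=v'-v>b_n$. We estimate the terms of
$$x'-x\ge\partial_v^-h(v',t')-\partial_v^+h(v,t)$$
by means of (4.5).

By (4.4), $\varphi(v'-)-\varphi(v+)\ge(\Delta/b_n-1)d_n$. For active $l\le n$ we have $k_ld_n/d_l\le b_ld_n/d_l\le b_n$. Hence $\tau_l(v',t')>\tau_l(v,t)$, and the $l$-th term is at least $K_l(t'-t)$. For $l>n$, the $l$-th term is at least $-d_l$. Altogether,
$$d_n\ge(\Delta/b_n-2-|\theta_n|)\,d_n .$$
By symmetry and (4.1), in all cases $|v'-v|\le(3+|\theta_n|)b_n\le6\omega(d_n)$. Since $f$ is locally Lipschitz and $\omega$ is concave, the first assertion follows.

Next, $|s(x,y)-(\frac1{1+c}-\kappa)x|\le2$. So $s(-R,0)<0<s(R,0)$ for large $R$, and the points $(-R,0)$ and $(R,0)$ form a violating pair.

If $\kappa>0$, then
$$h_t=-1+\sum_n\frac{K_n}{N_n}\big(\tau_n-\chi_n(\tau_n)\big)$$
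is continuous, by uniform convergence. The difference $u(x,t')-u(x,t)$ lies between the values of $h(v,t)-h(v,t')$ at $v=\sigma(x,t)$ and at $v=\sigma(x,t')$. Hence $u_t=-h_t(\sigma,t)$. So $U\in C^1$, $U_t\ge\frac12$ and $\nabla f=A/U_t$. $\square$

### The exceptional set

A *code* is a triple $\gamma=(v,t,\pm)$ such that $i_n=\chi_n(\tau_n(v,t)\pm)$ is an integer for every active $n$. For $\kappa=0$, every triple is a code. To a code we attach
$$\zeta=\varphi(v\pm),\qquad\xi_n=K_nt+d_ni_n,\qquad x=\zeta+\sum_n\xi_n,\qquad z(\gamma)=(x,y)=\Phi(x,t).$$
**Let $C$ be the closure of the set of all points $z(\gamma)$.**

For a code we have $x=\partial_v^\pm h(v,t)$. Therefore $\sigma(x,t)=v$ and $s(z(\gamma))=v-\kappa x$. The formula for $P_n$ gives $h_n(v,t)=v\xi_n-\xi_n^2/(2c_n)$. With $H^*$ denoting the convex conjugate of $H$, we obtain
$$y=t+H^*(\zeta)+\sum_n\frac{\xi_n^2}{2c_n}-\frac{\kappa x^2}{2}. \tag{4.6}$$

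**Lemma 4.3.** *The operator $A$ is locally pseudomonotone on $\mathbb R^2\setminus C$. If $\kappa>0$, it is locally strictly pseudomonotone there.*

**Proof.** Let $\Phi(x,t)\notin C$ and $v=\sigma(x,t)$. The triples $(v,t,+)$ and $(v,t,-)$ are either both codes or both not codes.

If they are codes, then $x$ lies strictly between $\partial_v^-h(v,t)$ and $\partial_v^+h(v,t)$. So $\sigma(\cdot,t)$ is constant near $x$. If they are not codes, then $\kappa>0$ and some $\tau_n$ lies in an open interval on which $\chi_n$ has slope $1/(2\delta_n)$. Near $v$, the derivative of $h(\cdot,t)$ then increases at rate at least $c_n/(2\delta_n)=2/\kappa$. So $\sigma(\cdot,t)$ is $\kappa/2$-Lipschitz near $x$. In both cases $U(x,t)+\kappa x^2/4$ is locally concave in $x$.

Let $I\times J$ be an open rectangle whose image under $\Phi$ misses $C$. For $t\in J$ the function $U(\cdot,t)$ is concave on $I$, and strictly concave if $\kappa>0$. For $z=\Phi(x,t)$ and $z'=(x',y')$ in this image,
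$$\langle Az,z'-z\rangle=y'-U(x,t)-U_x(x,t)(x'-x)\le y'-U(x',t).$$
The right side has the sign of $f(z')-f(z)$. Thus $\langle Az,z'-z\rangle\ge0$ implies $f(z')\ge f(z)$. The latter inequality is strict if the former is, and also if $\kappa>0$ and $z'\ne z$. Applying this to $(z,z')$ and to $(z',z)$ proves the lemma. $\square$

### Intersections with lines

Fix an integer $L\ge1$, and consider only codes with $|v|,|t|\le L$. Let $C_L$ be the closure of the set of their points. Every bounded subset of $C$ lies in some $C_L$.

For active $n$, cut the square $(-L-1,L+1)^2$ in the $(v,t)$-plane into open *cells* by the lines
$$\tau_l\in\mathbb Z+\tfrac12\ \ (l\le n\text{ active}),\qquad v\in b_n\mathbb Z,\qquad t\in p_n\mathbb Z .$$
Assign the code $(v,t,\pm)$ to the cell containing $(v\pm\varepsilon,t+\varepsilon^2)$ for all small $\varepsilon>0$. For a code and a slope $m$ with $|m|\le L$, define, for every $n\geq0$,
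$$g_n(\gamma,m)=1+\sum_{l\le n}K_l\Big(\frac{\xi_l}{c_l}-\kappa x-m\Big).$$
By (4.5), $|\xi_l/c_l-v|\le1/(2N_l)$. Hence (4.2) gives
$$\big|g_n(\gamma,m)-1-\theta_n\big(s(z(\gamma))-m\big)\big|\le\tfrac12,\qquad|g_n-g_{n-1}|\lesssim k_n . \tag{4.7}$$

**Lemma 4.4.** *Let $n$ be active. The number of cells is $O(1/(b_np_n))$. If $|\theta_n|\le2L$ and the codes $\gamma,\gamma'$ are assigned to the same cell, then*
$$|z(\gamma')-z(\gamma)|\lesssim p_n,\qquad|g_n(\gamma',m)-g_n(\gamma,m)|\lesssim k_n,$$
$$(y'-mx')-(y-mx)=g_n(\gamma,m)(t'-t)+O(d_n). \tag{4.8}$$

**Proof.** The number of cells is at most one, plus the number of lines, plus the number of pairs of lines crossing in the square. The family defined by $\tau_l$ contributes $O(N_l+1/p_l)=O(1/p_l)$ lines. By (4.3), there are therefore $O(1/p_n)$ nonvertical lines in all. There are $O(1/b_n)$ vertical ones.

Along a line of the $l$-th family, $t$ varies in the square by $O(N_lp_l)$. So for active $j<l$ the function $\tau_j$ varies along it by $O(N_j+N_lp_l/p_j)=O(N_n)$. Along a horizontal line, each $\tau_j$ with $j\le n$ also varies by $O(N_n)$. Thus the nonvertical lines have $O(nN_n/p_n)$ crossings with each other. By (4.2), this is $O(1/(b_np_n))$, which proves the first assertion.

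Let $\Delta$ denote the increment from $\gamma$ to $\gamma'$. We have $|\Delta t|\le p_n$ and $|\Delta v|\le b_n$. By (4.4), $|\Delta\zeta|\le d_n$. Since $v\in\partial H^*(\zeta)$ and $v'\in\partial H^*(\zeta')$, also $|\Delta H^*(\zeta)|\le Ld_n$.

For $l\le n$ the integers $i_l$ agree, so $\Delta\xi_l=K_l\Delta t$. By (4.5) and (4.2),
$$\sum_{l>n}|\Delta\xi_l|\le\sum_{l>n}(c_lb_n+d_l)\lesssim d_n .$$
Consequently $\Delta x=\theta_n\Delta t+O(d_n)=O(p_n)$. Insert these estimates in (4.6), using $|\xi_l|/c_l\lesssim1$. We get
$$\Delta y=\Big(1+\sum_{l\le n}\frac{K_l\xi_l}{c_l}-\kappa x\theta_n\Big)\Delta t+O\Big(d_n+p_n^2+p_n^2\sum_{l\le n}\frac{k_l^2}{c_l}\Big).$$
The error is $O(d_n)$ by (4.3). This proves (4.8). Since $|g_n|\lesssim1$ by (4.7), it also gives $|\Delta y|\lesssim p_n$. Finally,
$$|\Delta g_n|\le p_n\sum_{l\le n}\frac{k_l^2}{c_l}+\kappa|\theta_n||\Delta x|\lesssim k_n .\qquad\square$$

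Say that a line of slope $m$ is *tangent* at one of its points $z$ if $s(z)=m$, and *transversal* at $z$ otherwise.

**Lemma 4.5.** *The nonvertical lines that are transversal at some point of $C$ lie in a countable union of compact null sets.*

**Proof.** Let $\Gamma_L$ be the set of lines $(m,\beta)$ with $|m|\le L$ that pass through a point $z=z(\gamma)$, where $|v|,|t|\le L$ and $|s(z)-m|\ge1/L$. By continuity of $s$, every line in the statement belongs to the closure of some $\Gamma_L$. Each $\Gamma_L$ is bounded, so it suffices to show that its closure is null.

Fix $q>2L+1$, and take a line in $\Gamma_L$ with a corresponding code $\gamma$. The numbers $\theta_{n_q-1}$ and $\theta_{n_{q+1}-1}$ have opposite signs and absolute values greater than $2L$. By (4.7), the corresponding values of $g_n(\gamma,m)$ have opposite signs. So block $q$ contains an active $n$ with
$$|g_n(\gamma,m)|\le|g_n-g_{n-1}|\lesssim k_n .$$
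If $q$ is large enough, depending only on the fixed parameters, then $|g_n(\gamma,m)|\le\frac14$. Now (4.7) gives $\frac14\le|\theta_n||s(z)-m|\le2$. Hence $1\lesssim|\theta_n|\le2L$.

For each such $n$, and each cell that has codes assigned to it, fix one of these codes, $\gamma_0$, with point $(x_0,y_0)$. If $\gamma$ is assigned to this cell, Lemma 4.4 gives
$$|g_n(\gamma_0,m)|\lesssim k_n,\qquad|\beta-(y_0-mx_0)|\lesssim k_np_n+d_n=2d_n .$$
The function $g_n(\gamma_0,\cdot)$ is affine with slope $-\theta_n$. These two conditions therefore confine $(m,\beta)$ to a closed parallelogram of area $O(k_nd_n)$.

Thus $\Gamma_L$ is covered by finitely many closed parallelograms whose total area is at most a constant multiple of
$$\sum_{n_q\le n<n_{q+1}}\frac{k_nd_n}{b_np_n}=\sum_{n_q\le n<n_{q+1}}\frac{k_n^2}{b_n}\le\frac{2q+1}{2^q}.$$
The same parallelograms cover the closure of $\Gamma_L$. Let $q\to\infty$. $\square$

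**Proof of Theorem 4.1.** The direction $\hat A$ is a Lipschitz function of $s$. In view of Lemmas 4.2, 4.3 and 4.5, it remains to count the points of $C$ at which a line is tangent.

*Case $\kappa=0$.* The line $(m,\beta)$ passes through $\Phi(x,t)$ and is tangent there exactly when
$$h(m,t)=-\beta\qquad\text{and}\qquad\partial_v^-h(m,t)\le x\le\partial_v^+h(m,t).$$
The first equation has a unique solution $t$. The two extreme values of $x$ give points of $C$. They coincide unless $m$ is a dyadic rational or $\tau_n(m,t)\in\mathbb Z+\frac12$ for some active $n$. These exceptional pairs $(m,\beta)$ lie on countably many vertical lines and graphs of continuous functions.

So every nonvertical line outside a countable union of compact null sets meets $C$ exactly once. Compact null sets are nowhere dense, and (a) follows.

*Case $\kappa>0$.* Fix $L$. There are infinitely many active $n$ with $|\theta_n|\le1$. For such an $n$ and each cell, let $E$ be the closure of the set of points of the codes assigned to that cell. These $O(1/(b_np_n))$ sets cover $C_L$.

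By Lemma 4.4, each $E$ has diameter $O(p_n)$. The function $s=v-\kappa x$ oscillates on it by $O(b_n+p_n)=O(b_n)$. By (2.1), $|\Psi_s(E)|\lesssim b_np_n$. Hence the functions
$$\nu_n=\sum_E\mathbf 1_{\Psi_s(E)}$$
have bounded integrals. Since the diameters tend to zero, the number of points of $C_L$ at which a given line is tangent is at most $\liminf\nu_n$. By Fatou's lemma, this is finite for almost every line. As $L$ is arbitrary, (b) follows. $\square$

## 5. Applications to generalized convex functions

A function $f:D\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex. It is *strictly quasiconvex* if $f(z)<\max\{f(x),f(y)\}$ whenever $x\neq y$ and $z\in(x,y)$. A differentiable $f$ is *pseudoconvex* if $\langle f'(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. A differentiable function is quasiconvex, respectively pseudoconvex, if and only if its derivative is quasimonotone, respectively pseudomonotone (see [2, 4]).

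Combining the two preceding sections, we obtain the exact threshold in every finite dimension greater than one.

**Theorem 5.1.** *Let $n\ge2$ and let $\omega$ be a modulus. The following are equivalent.*

(i) *$\omega$ is a Dini modulus.*

(ii) *A continuous operator on $\mathbb R^n$ without zeros is pseudomonotone whenever it is locally pseudomonotone outside a thin set and its direction locally has a constant multiple of $\omega$ as a modulus of continuity.*

(iii) *A $C^1$ function $f$ on $\mathbb R^n$ without critical points is pseudoconvex whenever it is locally pseudoconvex outside a thin set and $\nabla f/|\nabla f|$ locally has a constant multiple of $\omega$ as a modulus of continuity.*

**Proof.** Theorem 3.3 shows that (i) implies (ii), and (ii) applied to $\nabla f$ gives (iii).

If (i) fails, take $f$ and $C$ from Theorem 4.1(b), and regard $f$ as a function of the first two coordinates of $\mathbb R^n$. Almost every line of $\mathbb R^n$ projects bijectively onto a line meeting $C$ in a countable set. So $C\times\mathbb R^{n-2}$ is thin, and (iii) fails. $\square$

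For functions we can also allow critical points on $C$, if the derivative itself is Dini continuous there. Example 4.9 of [9] shows that a locally quasiconvex function may fail to be quasiconvex because of a plateau. The next result says that a flat set of local maxima is the only possible obstruction. The absence of local maxima plays a similar role in the second-order criteria of Barron, Goebel and Jensen [1].

We use the Tietze–Nakajima theorem: a closed, connected, locally convex subset of $\mathbb R^n$ is convex (see [16]).

**Theorem 5.2.** *Let $C$ be thin and let $f:D\to\mathbb R$ be continuously differentiable. Assume that $f':D\to X^*$ is Dini continuous at every point of $C$ and that $f$ is locally quasiconvex on $D\setminus C$. Then every component of every set $\{f<t\}$ is convex.*

*Moreover, if $f$ is not quasiconvex, then for every positive integer $k<\dim X$ there is a $k$-dimensional convex set on which $f$ is constant and which consists of local maximum points of $f$.*

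**Proof.** *Step 1. If $T$ is the convex hull of $a,b,c\in D$, then*
$$\max_Tf=\max_{[a,b]\cup[b,c]}f. \tag{5.1}$$
By Lemma 3.1 and continuity, we may assume that $(a,b,c)$ is a triple as in Lemma 3.1(ii). Let $G$ be the intersection of its plane with $W$. Put $g=f|_G$ and $Z=\{z\in C\cap G:\nabla g(z)=0\}$.

Let $z\in(C\cap G)\setminus Z$, and take a disc $B\subseteq G$ about $z$ on which $\nabla g\ne0$. On $B\setminus C$ the gradient is locally quasimonotone, hence locally pseudomonotone by Lemma 3.2(iii). By Theorem 3.3 it is pseudomonotone on $B$. Therefore $g$ is locally quasiconvex on $G\setminus Z$.

By Theorem 2.2(ii), $g(Z\cap T)$ is null. Let $\tau\notin g(Z\cap T)$ exceed the right side of (5.1). The compact set $T\cap\{g\le\tau\}$ is locally convex. Indeed, near a point where $g<\tau$ it coincides with $T$, and near a point where $g=\tau$ the function $g$ is quasiconvex. Its component containing $[a,b]\cup[b,c]$ is thus convex, and so equals $T$. Letting $\tau$ decrease gives (5.1).

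Two points in a component of the open set $\{f<t\}$ can be joined in it by a polygonal path. By (5.1), the intermediate vertices can be removed one at a time. So the component is convex.

*Step 2.* Suppose that $t=\max_{[a,b]}f>\max\{f(a),f(b)\}$. The components $U_a$ and $U_b$ of $\{f<t\}$ containing $a$ and $b$ are distinct, by Step 1. For every $\tau>t$ they lie in one convex component of $\{f<\tau\}$. Hence $f\le t$ on the open convex set $V=\operatorname{conv}(U_a\cup U_b)$. So $F=V\cap\{f=t\}$ consists of local maximum points. If $F$ has an interior point, we are done.

Otherwise $F\subseteq C$. Indeed, a point of $F\setminus C$ would be the center of a ball $B\subseteq V$ on which $f$ is quasiconvex. Then $B\setminus F$ would be convex, open and dense in $B$, hence equal to $B$, which is absurd.

Apply Lemma 3.1 to $[a,b]$, choosing $S$ so that $\dim Y\ge k+1$. For almost all $x\in U_a\cap W$ and $y\in U_b\cap W$, the set $[x,y]\cap F$ is nonempty, compact and countable. It therefore has an isolated point. The two intervals adjacent to this point lie in components $U,U'$ of $\{f<t\}$, which are distinct because components are convex. So $[x,y]$ meets the convex set
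$$Q_{U,U'}=V\cap\overline{U\cap Y}\cap\overline{U'\cap Y}\subseteq F .$$
Only countably many components meet $Y$. Also, the pairs $(x,y)$ whose segment meets a given affine subspace of codimension at least two in $Y$ form a null set. Hence some $Q_{U,U'}$ has dimension at least $\dim Y-1\ge k$. $\square$

In particular, for sets without segments, such as finite unions of spheres in a Hilbert space, Dini continuity of the derivative allows the transversality hypothesis of [9, Theorem 4.5] to be omitted altogether.

**Corollary 5.3.** *Let $C$ be a thin set containing no nondegenerate segment. Let $f:D\to\mathbb R$ be continuously differentiable, with $f'$ Dini continuous at every point of $C$. If $f$ is locally strictly quasiconvex on $D\setminus C$, then $f$ is strictly quasiconvex on $D$.*

**Proof.** Every nondegenerate segment has a nondegenerate subsegment in $D\setminus C$, so $f$ is constant on no such segment. By Theorem 5.2 with $k=1$, $f$ is quasiconvex. If $f(z)=\max\{f(x),f(y)\}$ for some $x\neq y$ and $z\in(x,y)$, quasiconvexity would make $f$ constant on $[x,z]$ or on $[z,y]$. Hence $f$ is strictly quasiconvex. $\square$
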